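# Optimal portfolios under many stress scenarios

Claude

*Autonomous unpublished manuscript*

## The value of dynamic trading and the worst order of stresses

**Abstract**

In the worst-case portfolio problem of Korn and Müller, each of $n$ given stresses may hit $d$ stocks once, at unknown times and in unknown order. The exact solution is a system of $2^n$ differential equations. We determine its behaviour for many stresses, assuming constant market coefficients and constant relative risk aversion. For every list of stresses, the logarithmic certainty equivalent of the best constant portfolio is within $d\log(1+T)+O(1)$ of the optimum, where $T$ is the horizon. This bound does not depend on the list, and the coefficient $d$ cannot be lowered. Our main result concerns finitely many stress types with multiplicities proportional to $T$. Under a regularity condition that holds for almost every drift, optimal trading multiplies the certainty equivalent of the best constant portfolio by $T^{\kappa^*}$, up to bounded factors. The exponent $\kappa^*$ is the minimum of an explicit trace over a polytope, and the minimizers determine which stresses the market has to keep for the end. A strategy computed from a $d$-dimensional convex program is then optimal up to a bounded factor. Among proportional stresses the largest may always be taken to come first, whereas computing $\kappa^*$ is NP-hard when $d$ is part of the input.

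**Keywords** Optimal portfolios · Stress scenarios · Worst-case approach · Constant portfolios · Long-horizon asymptotics

**JEL classification** C61 · C73 · G01 · G11

## 1 Introduction

A supervisory stress test confronts a bank or an insurer with a list of adverse market moves. The list does not say how likely they are, when they come, or in which order. Korn and Müller [17] built such a list into the investment problem itself. Their investor maximizes expected utility against a market that may release each stress once, whenever it wishes.

They solve this problem for two stresses and explain how their recursion extends to $n$ stresses. The extension needs one differential equation for every subset of the list, and their examples show that the critical order can change over time even for $n=2$. Three questions remain. What is the value of the problem when the list is long? Can one invest almost optimally without solving $2^n$ equations? Which order of the stresses is the worst?

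The worst-case approach goes back to Korn and Wilmott [19], who found that the threat of a crash makes constant portfolios suboptimal. Korn and Menkens [16] and Korn and Steffensen [18] developed control methods, which cover several identical crashes. Seifried [22] gave a martingale approach, and Korn and Leoff [15] treated several stocks. Later work allows a random number of crashes [1] or stochastic coefficients [8]. In [7], the efficiency of strategies under an unknown crash height is studied in the limit of infinitely many crashes. We know of no earlier answer to the three questions for different stresses.

Two other fields are related. In universal portfolio theory [4], the returns are unknown and the investor falls behind the best constant portfolio by a logarithmic term. Here the list is known, and the logarithmic term is a gain. In dynamic pricing [9], a seller controls the intensities at which a finite inventory is used up, much as our market does. Under nondegeneracy and strict concavity assumptions, the gap to the static relaxation is of order $\log T$, and re-solving the static problem has bounded regret; see Jasin [13] and Wang and Wang [23]. We determine the coefficient of $\log T$ in our problem. Moreover, the reward of our market is affine on a whole polytope of intensities. This is why the order of the stresses enters the coefficient.

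We work with constant coefficients and constant relative risk aversion, as in [17], and obtain:

- an exact rule for proportional stresses: the largest comes first, so that $n$ equations suffice for one stock (Theorem 1);
- for arbitrary lists, a sharp bound $d\log(1+T)+O(1)$ on the gain in logarithmic certainty equivalent over the best constant portfolio (Theorem 2);
- for finitely many stress types with multiplicities proportional to $T$, and for almost every drift, the exact gain $\kappa^*\log T+O(1)$, a strategy that attains it up to $O(1)$, and the mix of stresses that the market must keep for the end (Theorem 3, the main result);
- NP-hardness of computing $\kappa^*$ when the number of stocks is not fixed (Proposition 4).

Several tools come from elsewhere. The recursion in Sect. 3 is that of [17, 18]; we prove it for all $n$ for completeness. Re-solving and intensity control are standard in [9, 13, 23], and log-determinant potentials are familiar from online portfolio selection [11, 14]. Other sources are named where they are used.

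Section 2 sets up the model and Sect. 3 derives the recursion. Proportional stresses are treated in Sect. 4 and arbitrary lists in Sect. 5. The main theorem is proved in Sect. 6 and illustrated in Sect. 7.

## 2 The worst-case portfolio problem

**Market model.** Fix a horizon $T>0$ and a filtered probability space that satisfies the usual conditions and carries a $d$-dimensional Brownian motion $W$. There is a money market account with constant rate $r$. Between stresses, the $d$ stocks are geometric Brownian motions with drift vector $b$ and invertible volatility matrix $\sigma$. We write $\mathbf 1=(1,\dots,1)^\top$.

**Definition 1** A *stress* is a nonzero vector $z\in[0,1)^d$ of relative price drops. Let $z_1,\dots,z_n$ be a list of stresses, with repetitions allowed, and let $N=\{1,\dots,n\}$. A *scenario* $\xi=(\xi_j)_{j\in N}$ consists of stopping times with values in $[0,T]\cup\{\infty\}$ whose finite values are pairwise distinct. The set of stresses remaining at time $t$ is $A_t=\{j:\xi_j\ge t\}$.

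**Portfolio strategies.** The investor observes the stresses and reacts after each of them.

**Definition 2** A *portfolio process* is a family $(\pi_A)_{A\subseteq N}$ of predictable $\mathbb R^d$-valued processes, right-continuous with left limits, such that $\pi_A(t)^\top z_j<1$ for $j\in A$. In the scenario $\xi$, the fractions of wealth held in the stocks are $\pi(t)=\pi_{A_t}(t)$.

The wealth starts from $X^\pi(0-)=x>0$. It is multiplied by $1-\pi(\xi_j)^\top z_j$ at time $\xi_j$, and otherwise follows
$$dX^\pi=X^\pi\big[(r+\pi^\top(b-r\mathbf 1))\,dt+\pi^\top\sigma\,dW\big].$$

**The optimization problem.** For $\gamma>0$ let $U(x)=x^{1-\gamma}/(1-\gamma)$, with $U=\log$ if $\gamma=1$. The problem of [17] is
$$\sup_\pi\inf_\xi\mathbb E\,U(X^\pi(T)).\tag{1}$$
An undefined expectation counts as $-\infty$. The *certainty equivalent* of $\pi$ is $U^{-1}(\inf_\xi\mathbb E\,U(X^\pi(T)))$.

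## 3 Terminal wealth decomposition and the multi-stress recursion

**The loss of a strategy.** Put $G=\gamma\sigma\sigma^\top$, let $\pi^*=G^{-1}(b-r\mathbf 1)$ be the Merton portfolio, and define
$$g(\pi)=\tfrac12(\pi-\pi^*)^\top G(\pi-\pi^*),\qquad \phi^*=r+g(0),\qquad \ell_j(\pi)=-\log(1-\pi^\top z_j).$$
We set $\ell_j(\pi)=\infty$ if $\pi^\top z_j\ge1$, and $\ell_j^+=\max\{\ell_j,0\}$. The *loss* of $\pi$ in the scenario $\xi$ is
$$L(\pi,\xi)=\int_0^Tg(\pi(t))\,dt+\sum_{j:\,\xi_j\le T}\ell_j(\pi(\xi_j)).$$
As in [22], Itô's formula gives
$$X^\pi(T)=xe^{\phi^*T-L(\pi,\xi)}\,Y^\pi,\qquad Y^\pi=\exp\Big(\int_0^T\pi^\top\sigma\,dW+\frac{\gamma-1}2\int_0^T|\sigma^\top\pi|^2dt\Big).\tag{2}$$
For bounded $\pi$ we have $\mathbb E(Y^\pi)^{1-\gamma}=1$ and $\mathbb E\,U(vY^\pi)=U(v)$ for all $v>0$. Hence a bounded strategy whose loss never exceeds a constant $C$ has certainty equivalent at least $xe^{\phi^*T-C}$. For a constant portfolio, equality holds with $C=Tg(\pi)+\sum_j\ell_j^+(\pi)$.

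**The recursion.** From now on $s=T-t$ is the remaining time, and $A\setminus j$ stands for $A\setminus\{j\}$. For $A\subseteq N$ define $c_A$ by $c_A(0)=0$ and
$$c_A'(s)=\min_{\pi\in K_A(s)}g(\pi),\qquad K_A=\{\pi:\pi^\top z_j\le q_{A,j}\text{ for }j\in A\},\qquad q_{A,j}=1-e^{c_{A\setminus j}-c_A}.\tag{3}$$
The constraint for $j$ says that $\ell_j(\pi)\le c_A-c_{A\setminus j}$.

The polyhedron is nonempty for every $q$, because it contains large negative multiples of $\mathbf 1$. Thus the minimum is a finite, nonnegative, convex and nonincreasing function of $q$, and in particular it is locally Lipschitz. By induction on $|A|$, the system has a unique solution. It exists for all $s$ because the right-hand side is nonnegative and nonincreasing in $c_A$.

The minimizer $\bar\pi_A(s)$ is continuous in $s$. We write $\bar\pi$ for the corresponding portfolio process and $p(t)=\bar\pi_{A_t}(T-t)$ for its value along a scenario. Following $t\mapsto c_{A_t}(T-t)$ along any scenario gives
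$$c_N(T)=\int_0^Tg(p(t))\,dt+\sum_{j:\,\xi_j\le T}\big(c_{A_{\xi_j}}-c_{A_{\xi_j}\setminus j}\big)(T-\xi_j)\ \ge\ L(\bar\pi,\xi).\tag{4}$$

**Proposition 1** (Multi-stress recursion) *The process $\bar\pi$ solves* (1), *and the optimal certainty equivalent is $xe^{\phi^*T-c_N(T)}$. Moreover, $q_{A,j}\ge0$ for all $j\in A$.*

*Proof* Let $v=xe^{\phi^*T-c_N(T)}$. By (4), the certainty equivalent of $\bar\pi$ is at least $v$.

Now take any portfolio process $\pi$ and $\epsilon>0$. We construct a scenario. While the remaining set is $A$, the market waits until the first time $\tau<T$ at which $\pi_A(t)$ leaves $K_A(T-t)$. By right-continuity, some $j\in A$ satisfies $\pi_A(\tau)^\top z_j\ge q_{A,j}(T-\tau)$. The market releases the first such $j$. It then pauses until the integral of $1+|\nabla g(p)^\top(\pi-p)|$ from $\tau$ onwards reaches $\epsilon$, and starts waiting again.

Outside the pauses, $\nabla g(p)^\top(\pi-p)\ge0$ for almost all $t$, since $p$ minimizes $g$ on the convex set $K_A$. Expanding the quadratic $g$ at $p$ and using the identity in (4), we get
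$$L(\pi,\xi)\ge c_N(T)-n\epsilon+\frac12\int_0^T(\pi-p)^\top G(\pi-p)\,dt.$$
With $\mathcal E$ denoting the stochastic exponential, we also have
$$(Y^p)^{-\gamma}Y^\pi=\mathcal E\Big(\int(\pi-\gamma p)^\top\sigma\,dW\Big)_T\exp\Big(\frac12\int_0^T(\pi-p)^\top G(\pi-p)\,dt\Big).$$
The stochastic exponential is a supermartingale, so $\mathbb E[(Y^p)^{-\gamma}X^\pi(T)]\le v_\epsilon:=ve^{n\epsilon}$. By concavity,
$$U(X^\pi(T))\le U(v_\epsilon Y^p)+(v_\epsilon Y^p)^{-\gamma}\big(X^\pi(T)-v_\epsilon Y^p\big).$$
As $p$ is bounded, taking expectations yields $\mathbb E\,U(X^\pi(T))\le U(v_\epsilon)$. Let $\epsilon\downarrow0$.

This formula for the value holds for every sublist and every horizon. The market need not use stress $j$, so $c_A\ge c_{A\setminus j}$. □

We will twice use an elementary *comparison argument*: if $f$ is continuously differentiable, $f(s_0)\le0$, and $f'\le0$ wherever $f>0$, then $f\le0$ to the right of $s_0$.

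## 4 Proportional stresses

For one stock and two stresses, Korn and Müller observe in a numerical example that the investor should prepare for the larger stress coming first. They leave open whether a switch of order can be necessary [17, Sect. 7]. It never is, even in the presence of other stresses. The inequality behind our proof is modelled on the mixture identity for exponential laws that orders the phases of acyclic phase-type distributions [5].

**Theorem 1** (Largest stress first) *Let $i\ne j$ and $z_i=\alpha z_j$ with $0<\alpha\le1$. For every $A$ containing $i$ and $j$, the constraint for $i$ in* (3) *is implied by the constraint for $j$. Hence the value of* (1) *does not change if proportional stresses have to occur in decreasing order of size.*

*If the list consists of $n_1,\dots,n_m$ stresses on $m$ rays, then $c_N$ is determined by $\prod_l(n_l+1)-1$ equations. For one stock, $n$ equations suffice.*

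*Proof* Put $u_A=e^{c_A}$, so that the constraints read $u_A(1-\pi^\top z_k)\ge u_{A\setminus k}$. We show by induction on $|A|$ that
$$u_{A\setminus i}\le v_A:=\alpha u_{A\setminus j}+(1-\alpha)u_A.\tag{5}$$
Consider the convex combination
$$\pi=\big(\alpha u_{A\setminus j}\,\bar\pi_{A\setminus j}+(1-\alpha)u_A\,\bar\pi_A\big)/v_A.$$
Convexity of $g$ gives $(\log v_A)'\ge g(\pi)$. For $k\in A\setminus\{i,j\}$, the induction hypothesis gives
$$v_A(1-\pi^\top z_k)\ge v_{A\setminus k}\ge u_{A\setminus\{i,k\}}.$$
For $k=j$ we use $\alpha z_j=z_i$ and obtain
$$v_A(1-\pi^\top z_j)=u_{A\setminus j}\big(1-\bar\pi_{A\setminus j}^\top z_i\big)+(1-\alpha)\big[u_A(1-\bar\pi_A^\top z_j)-u_{A\setminus j}\big]\ge u_{A\setminus\{i,j\}}.$$
Wherever $u_{A\setminus i}>v_A$, we therefore have $\pi\in K_{A\setminus i}$, and so $c_{A\setminus i}'\le g(\pi)\le(\log v_A)'$. The comparison argument proves (5).

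Inequality (5) is equivalent to $q_{A,i}\ge\alpha q_{A,j}$, which is the first claim. Thus both the system (3) and the market in the proof of Proposition 1 need only the largest remaining stress on each ray. The other claims follow. □

## 5 The many-stress problem and constant portfolios

In this section the list is arbitrary.

**The static problem.** The best constant portfolio is the unique minimizer $\hat\pi$ in
$$\hat c=\min_\pi\Big\{Tg(\pi)+\sum_{j\in N}\ell_j^+(\pi)\Big\}.\tag{6}$$
Clearly $c_N(T)\le\hat c\le Tg(0)$. Put
$$y=G(\pi^*-\hat\pi),\qquad w_j=\nabla\ell_j(\hat\pi)=\frac{z_j}{1-\hat\pi^\top z_j}.\tag{7}$$
The first-order condition provides weights $\theta_j\in[0,1]$ with $\sum_j\theta_jw_j=Ty$. They satisfy $\theta_j=1$ if $\hat\pi^\top z_j>0$ and $\theta_j=0$ if $\hat\pi^\top z_j<0$.

Let $\tilde z_j=\theta_jz_j$ and $\tilde\ell_j(\pi)=-\log(1-\pi^\top\tilde z_j)$. Checking the three possible signs of $\hat\pi^\top z_j$, and using $q_{A,j}\ge0$, we find
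$$\tilde\ell_j(\hat\pi)=\ell_j^+(\hat\pi),\qquad\nabla\tilde\ell_j(\hat\pi)=\theta_jw_j,\qquad\bar\pi_A^\top\tilde z_j\le q_{A,j}\quad(j\in A).\tag{8}$$
Finally, define
$$\Gamma=2Tg(0)=\frac T\gamma\,|\sigma^{-1}(b-r\mathbf 1)|^2,\qquad\hat\Sigma=\frac1T\sum_j\theta_j^2w_jw_j^\top,\qquad Q=\operatorname{tr}(G^{-1}\hat\Sigma).$$

**An explicit subsolution.** We use two classical facts. Products, linear images and convolutions of log-concave laws are log-concave [21]. If a log-concave law is reweighted by $\exp(a^\top z-|z|^2/(2s))$, every coordinate has variance at most $s$ [3]. For a degenerate law, the second fact is applied on the affine hull of the support.

Let $E_1,\dots,E_n$ be independent standard exponential variables, and set
$$Z_A=\sum_{j\in A}E_j\tilde z_j,\qquad\varphi_s(z)=\pi^{*\top}z-\frac{z^\top G^{-1}z}{2s},\qquad\Psi_A(s)=\mathbb E\,e^{\varphi_s(Z_A)}.$$
The functions $\log\Psi_A$ solve all $2^n$ equations for the stresses $\tilde z_j$ at once, up to an error of at most $d/(2s)$. This leads to the next lemma. Identity (9) in its proof is an analogue of the differentiation rule for multivariate truncated powers [6].

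**Lemma 1** (Subsolution) *For $0<s_0\le T$,*
$$c_N(T)\ge\log\Psi_N(T)-\frac d2\log\frac T{s_0}-s_0g(0).$$

*Proof* Let $\langle\cdot\rangle$ denote expectation under the law reweighted by $e^{\varphi_s(Z_A)}/\Psi_A(s)$. Put
$$p_A=\langle\nabla\varphi_s(Z_A)\rangle=\pi^*-G^{-1}\langle Z_A\rangle/s.$$
Integration by parts in $E_j$, in the form $\mathbb Ef(E_j)-f(0)=\mathbb Ef'(E_j)$, gives
$$p_A^\top\tilde z_j=1-\Psi_{A\setminus j}/\Psi_A\qquad(j\in A).\tag{9}$$
The vector $-\nabla g(p_A)=\sum_{j\in A}\langle E_j\rangle\tilde z_j/s$ is a nonnegative combination of the $\tilde z_j$. Hence
$$g(\pi)\ge g(p_A)\quad\text{whenever }\pi^\top\tilde z_j\le p_A^\top\tilde z_j\text{ for all }j\in A.\tag{10}$$
Next, $\partial_s\varphi_s=g(\nabla\varphi_s)$, and $G^{-1/2}Z_A$ has a log-concave law. The variance bound therefore yields
$$(\log\Psi_A)'=\langle g(\nabla\varphi_s(Z_A))\rangle=g(p_A)+\frac{\big\langle|G^{-1/2}(Z_A-\langle Z_A\rangle)|^2\big\rangle}{2s^2}\le g(p_A)+\frac d{2s}.\tag{11}$$

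Define $\underline c_A(s)=\log\Psi_A(s)-\frac d2\log(s/s_0)-s_0g(0)$. Since $\varphi_s\le sg(0)$, we have $\underline c_A(s_0)\le0\le c_A(s_0)$. We prove $\underline c_A\le c_A$ on $[s_0,T]$ by induction on $|A|$. Wherever $\underline c_A>c_A$, the induction hypothesis, (9) and (8) give
$$p_A^\top\tilde z_j=1-e^{\underline c_{A\setminus j}-\underline c_A}\ge q_{A,j}\ge\bar\pi_A^\top\tilde z_j\qquad(j\in A).$$
By (10) and (11), it follows that $c_A'=g(\bar\pi_A)\ge g(p_A)\ge\underline c_A'$ there. The comparison argument completes the proof. □

**Lemma 2** (Comparison with the static value) *We have*
$$\log\Psi_N(T)\ge\hat c-\frac d2-\frac12\log\det(I+G^{-1}\hat\Sigma).$$

*Proof* Absorb the factor $e^{\hat\pi^\top Z_N}$ into the densities of the $E_j$, rescale these variables, and complete the square. By (8), the result is
$$\Psi_N(T)=e^{\hat c}\,\mathbb E\exp\Big(-\frac{(Z-Ty)^\top G^{-1}(Z-Ty)}{2T}\Big),\qquad Z=\sum_jE_j\theta_jw_j.$$
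The expectation equals $\det(2\pi TG)^{1/2}f(Ty)$, where $f$ is the density of the sum of $Z$ and an independent $\mathcal N(0,TG)$ vector. In this proof, $2\pi$ is the usual constant.

The density $f$ is log-concave, with mean $Ty$ and covariance $T(G+\hat\Sigma)$. We use a standard entropy estimate (cf. [2]). By Jensen's inequality and the maximum entropy property of the normal law,
$$\log f(Ty)\ge\int f\log f\ge-\tfrac12\log\det\big(2\pi eT(G+\hat\Sigma)\big).$$
This proves the claim. □

**Theorem 2** (Uniform near-optimality of constant portfolios) *Let $R$ be the correlation matrix belonging to $\sigma\sigma^\top$. For every horizon and every list of stresses,*
$$0\le\hat c-c_N(T)\le d+\frac d2\log\Big(1+\frac\Gamma d\Big)+\frac12\log\det(I+G^{-1}\hat\Sigma)\le d+d\log(1+\Gamma)-\frac12\log\det R.\tag{12}$$
*The last bound does not depend on the list. In addition,*
$$\hat c-c_N(T)\le\frac Q2\log\Big(1+\frac{2\hat c}Q\Big),\tag{13}$$
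*where the right-hand side is read as $0$ if $Q=0$.*

*Proof* We treat the two bounds in turn.

(i) Choose $s_0=Td/(d+\Gamma)$, so that $s_0g(0)\le d/2$. Lemmas 1 and 2 give the middle inequality of (12).

All components of the $w_j$ are nonnegative and $\sum_j\theta_jw_j=Ty$. Hence $\hat\Sigma_{ii}\le Ty_i^2$. The Cauchy–Schwarz inequality gives $y_i^2\le2G_{ii}\,g(\hat\pi)\le2G_{ii}\,g(0)$, so $\hat\Sigma_{ii}\le\Gamma G_{ii}$. By Hadamard's inequality,
$$\det(G+\hat\Sigma)\le(1+\Gamma)^d\prod_iG_{ii}=(1+\Gamma)^d\,\frac{\det G}{\det R}.$$
This proves (12).

(ii) Fix $0<\epsilon\le1$. On an auxiliary probability space, let the stresses arrive independently, each with intensity $1/s$ while $s\ge\epsilon T$, and let none arrive later. At remaining time $s\ge\epsilon T$, each stress belongs to the remaining set $A$ independently with probability $s/T$. Take expectations in the identity in (4) and use (8). This gives
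$$c_N(T)\ge\mathbb E\int_{\epsilon T}^T\Big[g(\bar\pi_A)+\frac1s\sum_{j\in A}\tilde\ell_j(\bar\pi_A)\Big]ds.$$
Replace each $\tilde\ell_j$ by its tangent at $\hat\pi$ and minimize the resulting quadratic. The integrand is then seen to be at least
$$g(\hat\pi)+\frac1s\sum_{j\in A}\ell_j^+(\hat\pi)-\frac12v^\top G^{-1}v,\qquad v=\frac1s\sum_{j\in A}\theta_jw_j-y.$$
This has expectation $\hat c/T-\frac Q2(1/s-1/T)$. Therefore
$$c_N(T)\ge(1-\epsilon)\Big(\hat c+\frac Q2\Big)+\frac Q2\log\epsilon.$$
Take $\epsilon=Q/(Q+2\hat c)$, or let $\epsilon\downarrow0$ if $Q=0$. □

**Example 1** (*Sharpness*) The coefficient $d$ of $\log(1+\Gamma)$ cannot be lowered. Take uncorrelated stocks, so that $g(\pi)=\sum_jg_j(\pi_j)$. Let $z_j=\zeta e_j$ for $j=1,\dots,d$, where $e_j$ is the $j$th unit vector and $\zeta\pi_j^*>1$. Then (3) separates into $c_N=\sum_jc_{\{j\}}$, with
$$c_{\{j\}}'=g_j\big((1-e^{-c_{\{j\}}})/\zeta\big)\ge g_j(1/\zeta)>0.$$
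So $e^{-c_{\{j\}}}$ decays exponentially, and $c_{\{j\}}(T)=Tg_j(1/\zeta)+O(1)$.

On the other hand, convexity gives $g_j(\pi_j)\ge g_j(1/\zeta)+\alpha u$ for $u=1-\zeta\pi_j>0$ and some $\alpha>0$. Also $T\alpha u-\log u\ge\log(T\alpha)$. Hence $\hat c-c_N(T)\ge d\log T-O(1)$.

**Remark 1** (*Small stresses*) The portfolio $\hat\pi$ lies in the bounded set $\{g\le g(0)\}$, and $\sum_j\theta_j|w_j|\le T\mathbf 1^\top y$. Thus, in a fixed market, $Q=O(\max_j|z_j|)$ as $\max_j|z_j|\to0$. By (13), the gain from dynamic trading over a fixed horizon then tends to zero, uniformly in $n$.

**Remark 2** (*Connection to jump-diffusion models*) The first-order condition for (6) is also that of the Merton problem with jumps [20], when $z_j$ arrives with Poisson intensity $\theta_j(1-\hat\pi^\top z_j)^{\gamma-1}/T$. Up to the error in Theorem 2, the worst-case investor may therefore act like a classical investor with these intensities.

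## 6 The long-horizon problem

Fix the market, $m$ stress types $z_1,\dots,z_m$, and frequencies $\mu_1,\dots,\mu_m>0$. For the horizon $T$, let the list contain $n_j=\lfloor\mu_jT\rfloor$ copies of $z_j$, and write $c(T)$ for its value $c_N(T)$. From now on $j$ indexes types. Constants $C$ and $O(\cdot)$ terms depend only on the fixed data.

**The polytope of intensities.** Let $\hat\pi$ now denote the minimizer in
$$\rho=\min_\pi\Big\{g(\pi)+\sum_{j=1}^m\mu_j\ell_j^+(\pi)\Big\},$$
and define $y$ and $w_j$ by (7). All terms are nonnegative and $n_j/(\mu_jT)=1-O(1/T)$. Hence the static value (6) is $\hat c=\rho T+O(1)$.

Split the types into $J_+$, $J_0$ and $J_-$ according to the sign of $\hat\pi^\top z_j$, and put $J=J_+\cup J_0$. For $\lambda\in\mathbb R^J$, let $\lambda_+$ be its restriction to $J_+$, and set
$$w(\lambda)=\sum_{j\in J}\lambda_jw_j,\qquad\Sigma(\lambda)=\sum_{j\in J}\lambda_jw_jw_j^\top,\qquad\mathcal P=\{\lambda\ge0:w(\lambda)=y\}.$$
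Vectors indexed by $J_+$ are extended by zero when needed. The polytope $\mathcal P$ is compact, since the $w_j$ are nonnegative and nonzero. By the first-order condition, it contains a point $\hat\lambda$ with $\hat\lambda_j=\mu_j$ on $J_+$ and $0\le\hat\lambda_j\le\mu_j$ on $J_0$.

**Definition 3** The data are *regular* if $\hat\lambda$ can be chosen with $0<\hat\lambda_j<\mu_j$ for all $j\in J_0$.

This is strict complementarity. It holds automatically if $J_0$ is empty. Let
$$V=\{a\in\mathbb R^d:a^\top z_j=0\text{ for }j\in J_0\}.$$

**Lemma 3** (Regularity is generic) *If all other data are fixed, regularity holds for Lebesgue-almost every drift $b$.*

*Proof* There are finitely many partitions $(J_+,J_0,J_-)$, so we may fix one. We have
$$b=r\mathbf 1+G\hat\pi+\sum_{j\in J_+}\mu_j\nabla\ell_j(\hat\pi)+\zeta,\qquad\hat\pi\in V,\quad\zeta\in\sum_{j\in J_0}[0,\mu_j]z_j.$$
The last set is a polytope of dimension $d-\dim V$, and regularity means that $\zeta$ lies in its relative interior. The other drifts therefore lie in finitely many smooth images of sets of dimension at most $d-1$. □

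Let the columns of a matrix $O_V$ form an orthonormal basis of $V$. For positive definite $M$ put
$$M^\dagger=O_V(O_V^\top MO_V)^{-1}O_V^\top,\qquad{\det}_VM=\det(O_V^\top MO_V).$$
If $V=\{0\}$, these are $0$ and $1$. If $J_0$ is empty, they are the ordinary inverse and determinant. In all cases $M^\dagger MM^\dagger=M^\dagger$.

**Definition 4** For $\lambda\ge0$ let
$$\kappa(\lambda)=\tfrac12\operatorname{tr}\big[(G+\Sigma(\lambda))^\dagger\,\Sigma(\lambda)\big].$$
We put $\kappa^*=\min_{\lambda\in\mathcal P}\kappa(\lambda)$ and $\mathcal P^*=\{\lambda_+:\lambda\in\mathcal P,\ \kappa(\lambda)=\kappa^*\}$.

The function $\kappa$ is smooth and nonnegative, and it depends on $\lambda$ only through $\lambda_+$. Our aim is to prove $c(T)=\rho T-\kappa^*\log T+O(1)$ for regular data.

To describe the order of the stresses, let $k(s)\in\mathbb N_0^{J_+}$ count the copies of the types in $J_+$ that are left at remaining time $s$. For $\eta>0$ define
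$$I_\eta(\xi)=\int_1^T\mathbb 1\big\{\operatorname{dist}(k(s)/s,\mathcal P^*)\ge\eta\big\}\,\frac{ds}s.$$
This is the logarithmic time, out of a total of $\log T$, during which the remaining mix is far from $\mathcal P^*$.

**A strategy for the investor.** If $J_+$ is empty, then $\kappa^*=0$ and we take $\pi^\circ=\hat\pi$. Assume now that $J_+$ is not empty.

Choose $\delta>0$ so small that, for $|\pi-\hat\pi|\le\delta$, we have $0<\pi^\top z_j<1$ on $J_+$ and $\pi^\top z_j<0$ on $J_-$. Let
$$\mathcal K=\{\pi:|\pi-\hat\pi|\le\delta,\ \pi^\top z_j\le0\text{ for }j\in J_0\},\qquad\underline\ell=\min_{j\in J_+}\min_{\mathcal K}\ell_j>0.$$
In the state $(k,s)$, the investor solves the static problem again, with a penalty that anchors it at $\hat\pi$:
$$f(k,s)=\min_{\pi\in\mathcal K}F(\pi),\qquad F(\pi)=sg(\pi)+\sum_{j\in J_+}k_j\ell_j(\pi)+\sqrt s\,|\pi-\hat\pi|^2.\tag{14}$$
Denote the minimizer by $\Pi=\Pi(k,s)$, and put $a=\Pi-\hat\pi$ and $\varepsilon=|a|/s+s^{-3/2}$. We use the potential
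$$B(k,s)=f(k,s)-\tfrac12\log{\det}_V\big(G+\Sigma(k/s)\big)-\kappa^*\log s.$$
By the envelope theorem,
$$\partial_sB=g(\Pi)+\frac{|a|^2}{2\sqrt s}+\frac{\kappa(k/s)-\kappa^*}s.\tag{15}$$

**Lemma 4** (Effect of one stress) *There are constants $C_0$ and $s_1\ge1$ such that the following holds for all $k$ and all $s\ge s_1$.*

1. *If $|a|<\delta/2$, there is $\lambda\in\mathcal P$ with $|k/s-\lambda_+|\le C_0|a|$.*
2. *If $k_j\ge1$, then $B(k,s)-B(k-e_j,s)\ge\ell_j(\Pi)-C_0\varepsilon$.*

*Proof* (i) If $|a|<\delta/2$, only linear constraints can be active in (14). So there are $\nu_j\ge0$ with
$$\sum_{j\in J_+}\frac{k_j}s\nabla\ell_j(\Pi)+\sum_{j\in J_0}\nu_jw_j=y-Ga-\frac{2a}{\sqrt s}.\tag{16}$$
Here $w_j=z_j$ on $J_0$, and $\nabla\ell_j(\Pi)\ge z_j$ componentwise on $J_+$. Summing the components of (16) shows that $|k|\le Cs$. Since $\nabla\ell_j(\Pi)=w_j+O(|a|)$, the nonnegative vector $\lambda'=(k/s,\nu)$ satisfies $|w(\lambda')-y|\le C|a|$. Hoffman's error bound [12] states that $\operatorname{dist}(\lambda',\mathcal P)\le C|w(\lambda')-y|$ for all $\lambda'\ge0$. This proves part 1.

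(ii) Let $M=sG+\Sigma(k)$ and $h=w_j^\top M^\dagger w_j$. Since $M\succeq sG$, we have $h\le C/s$. By the matrix determinant lemma, for large $s$,
$$B(k,s)-B(k-e_j,s)=f(k,s)-f(k-e_j,s)+\tfrac12\log(1-h)\ge f(k,s)-f(k-e_j,s)-\frac h2-\frac C{s^2}.\tag{17}$$
Testing the problem for $k-e_j$ with $\Pi$ gives $f(k,s)-f(k-e_j,s)\ge\ell_j(\Pi)$. If $|a|\ge\delta/2$, then $h\le C\varepsilon$, and part 2 follows.

If $|a|<\delta/2$, we test with $\Pi+v$ instead, where $v=M^\dagger w_j$. We have $v\in V$ and $|v|\le C/s$, so $\Pi+v\in\mathcal K$ for large $s$. By (16), $\nabla F(\Pi)^\top v=0$.

Now $\nabla^2\ell_i=\nabla\ell_i\nabla\ell_i^\top$ and $|k|\le Cs$. Hence the Hessian of $F$ between $\Pi$ and $\Pi+v$ is $M+O(s|a|+\sqrt s)$. Together with $v^\top Mv=h$, this gives
$$F(\Pi+v)\le f(k,s)+h/2+C\varepsilon.$$
By convexity, $\ell_j(\Pi+v)\ge\ell_j(\Pi)+\nabla\ell_j(\Pi)^\top v\ge\ell_j(\Pi)+h-C\varepsilon$. Subtracting, we get
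$$f(k-e_j,s)\le f(k,s)-\ell_j(\Pi)-h/2+C\varepsilon.$$
The terms $h/2$ cancel in (17), which proves part 2. □

Choose $s_0\ge s_1$ such that $C_0\varepsilon\le\underline\ell$ whenever $s\ge s_0$. The *anchored strategy* is
$$\pi^\circ=\big(1-C_0\varepsilon/\underline\ell\big)\,\Pi(k(s),s)\quad\text{for }s>s_0,\qquad\pi^\circ=0\quad\text{for }s\le s_0.$$
It is a bounded portfolio process. It is also *deterministic*, by which we mean that each $\pi_A$ is a deterministic function of time.

**Proposition 2** (Guarantee of the anchored strategy) *There is a constant $C$ such that, for every $\eta>0$, some $\delta_\eta>0$ satisfies*
$$L(\pi^\circ,\xi)\le\rho T-\kappa^*\log T+C-\delta_\eta I_\eta(\xi)$$
*for all large $T$ and all scenarios.*

*Proof* If $J_+$ is empty, then $I_\eta=0$ and $L(\hat\pi,\xi)\le\rho T$. Otherwise we proceed in three steps.

(i) Put $\Delta=\kappa(k/s)-\kappa^*+C_1|a|$. By part 1 of Lemma 4 and the smoothness of $\kappa$, we can fix $C_1$ such that
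$$\Delta\ge\kappa(\lambda)-\kappa^*+|a|\qquad\text{if }|a|<\delta/2,$$
with $\lambda\in\mathcal P$ as in that lemma. Taking also $C_1\ge1+2\kappa^*/\delta$, we have $\Delta\ge|a|$ in all cases.

Suppose that $\operatorname{dist}(k/s,\mathcal P^*)\ge\eta$. Then either $|a|\ge\min\{\delta/2,\eta/(2C_0)\}$, or $\operatorname{dist}(\lambda_+,\mathcal P^*)\ge\eta/2$. By compactness of $\mathcal P$, there is $\delta_\eta\in(0,1]$ with $\Delta\ge\delta_\eta$ in both cases.

(ii) Let $s>s_0$. A stress of a type outside $J_+$ causes no positive loss and leaves $k$ unchanged. For $j\in J_+$ with $k_j\ge1$, convexity, $\ell_j(0)=0$ and Lemma 4 give
$$\ell_j(\pi^\circ)\le\ell_j(\Pi)-C_0\varepsilon\le B(k,s)-B(k-e_j,s).$$
Further, $g(\pi^\circ)\le g(\Pi)+C\varepsilon$. By (15),
$$g(\pi^\circ)\le\partial_sB-\frac\Delta s+\frac{C|a|}s-\frac{|a|^2}{2\sqrt s}+\frac C{s^{3/2}}\le\partial_sB-\frac\Delta s+\frac{C'}{s^{3/2}}.$$
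In the last step we maximized over $|a|$. This is where the anchor is needed.

(iii) Summing these inequalities along the scenario yields
$$L(\pi^\circ,\xi)\le B(k(T),T)-B(k(s_0),s_0)-\int_{s_0}^T\frac\Delta s\,ds+s_0g(0)+C.$$
Testing (14) with $\hat\pi$ shows that $B(k(T),T)\le\rho T-\kappa^*\log T+C$. Moreover,
$$B(k,s_0)\ge\underline\ell\,|k|-\tfrac d2\log(1+|k|)-C,$$
which is bounded below. The claim now follows from (i). □

**A random scenario for the market.** For $\nu\in[0,\infty)^J$ let
$$H(\nu)=\inf_\pi\Big\{g(\pi)+\sum_{j:\,\nu_j>0}\nu_j\ell_j(\pi)\Big\}\le g(0).$$
If the types arrive with intensities $\nu$, no portfolio has an expected loss rate below $H(\nu)$. Write $\hat\ell=(\ell_j(\hat\pi))_{j\in J}$. This vector vanishes on $J_0$, and $\rho=g(\hat\pi)+\hat\lambda^\top\hat\ell$.

**Lemma 5** (Expansion of the loss rate) *If $\lambda\in\mathcal P$ and $\lambda+D\ge0$, then*
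$$H(\lambda+D)\ge g(\hat\pi)+(\lambda+D)^\top\hat\ell-\tfrac12w(D)^\top(G+\Sigma(\lambda))^{-1}w(D)-C|D|^3.$$

*Proof* Let $\psi(u)=-\log(1-u)-u$, with $\psi(u)=\infty$ for $u\ge1$. Then $\psi(u)\ge\max\{0,\,u^2/2-|u|^3/3\}$. At $\pi=\hat\pi+a$, the objective defining $H(\lambda+D)$ equals $g(\hat\pi)+(\lambda+D)^\top\hat\ell$ plus
$$a^\top w(D)+\tfrac12a^\top Ga+\sum_j(\lambda_j+D_j)\psi(a^\top w_j),$$
where terms with coefficient zero are omitted. This expression is nonnegative unless $|a|\le C|D|$.

For such $a$, the sum is at least $\frac12a^\top\Sigma(\lambda)a-C|D|^3$. To see this, use the cubic bound on $\psi$ if $|D|\le1$, and $\psi\ge0$ otherwise. Minimizing the resulting quadratic in $a$ proves the lemma. □

**Proposition 3** (Guarantee of the market) *Let the data be regular. For all large $T$ there is a random scenario $\xi$, defined on an auxiliary probability space, such that every deterministic portfolio process satisfies*
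$$\mathbb E\,L(\pi,\xi)\ge\rho T-\kappa^*\log T-C.$$

*Proof* There are four steps.

(i) *A schedule.* Take $\hat\lambda$ as in Definition 3 and $\lambda^*\in\mathcal P$ with $\kappa(\lambda^*)=\kappa^*$. Choose $\epsilon_0\in(0,1)$ with $\epsilon_0\lambda^*\le\hat\lambda/2$. Define
$$\chi(s)=\min\{1+\epsilon_0,\ s^{-1/4}+\beta s/T\},\qquad\lambda(s)=\lambda^*+\chi(s)(\hat\lambda-\lambda^*),\qquad\Lambda(s)=\int_0^s\lambda(u)\,du.$$
For large $T$, the integral $\int_0^T\chi\,ds$ is less than $T$ if $\beta=0$ and at least $T$ if $\beta=2/\epsilon_0$. Fix $\beta$ in between such that it equals $T$. Then
$$\lambda(s)\ge\chi(s)\hat\lambda/2,\qquad\lambda(s)\in\mathcal P,\qquad\Lambda(T)=T\hat\lambda.$$

Put $\omega(s)=s^{-1/4}+s/T$ and $h_j=\lambda_j/\Lambda_j$. Both $\lambda(s)$ and $\Lambda(s)/s$ equal $\lambda^*+O(\omega(s))$. For $1\le s\le T$ we claim that
$$h_j(s)\le C/s,\qquad\lambda_j(s)h_j(s)=\big(\lambda_j^*+O(\omega(s))\big)/s.\tag{18}$$
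If $\lambda_j^*>0$, this holds because $\lambda_j$ is bounded away from zero. If $\lambda_j^*=0$, then $\lambda_j=\chi\hat\lambda_j$. Since $\chi(us)\ge u\chi(s)$ for $0<u\le1$, we get $h_j\le2/s$, and (18) follows again.

(ii) *Types in $J_+$.* Let all copies of these types occur independently. A copy of type $j$ occurs at a remaining time with density $\lambda_j(s)/(\mu_jT)$ on $[0,T]$. The counts $k_j(s)$ are then independent and binomial, with parameters $n_j$ and $\Lambda_j(s)/(\mu_jT)$. Type $j$ arrives with intensity
$$h_jk_j=\lambda_j+D_j,\qquad D_j=h_j(k_j-\Lambda_j).$$
A binomial variable with variance $u$ has fourth central moment at most $3u^2+u$. Using (18) and $\Lambda_j(s)\le Cs$, we obtain for $1\le s\le T$
$$\mathbb ED_j=O(1/T),\qquad\operatorname{Var}D_j\le\lambda_jh_j,\qquad\mathbb ED_j^4\le C/s^2.\tag{19}$$

(iii) *Types in $J_0$.* These types are used to offset part of the fluctuation $v=w(D_+)$, where $D_+=(D_j)_{j\in J_+}$. Let $M=G+\Sigma(\lambda(s))$. The vector $MM^\dagger v-v$ is orthogonal to $V$. Hence
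$$MM^\dagger v-v=\sum_{j\in J_0}D_j^0w_j,$$
where we take the solution $D^0$ of least norm, so that $|D^0|\le C|D_+|$. Choose a constant $\epsilon_1>0$ such that, on the event $\mathcal G_s=\{|D_+|\le\epsilon_1\chi(s)\}$,
$$|D_j^0|\le\tfrac12\chi(s)\min\{\hat\lambda_j,\ \mu_j-\hat\lambda_j\}\qquad(j\in J_0).$$
For $j\in J_0$, set $D_j=D_j^0$ on $\mathcal G_s$ and $D_j=0$ otherwise.

Given the times from (ii), let the types $j\in J_0$ arrive as independent Poisson processes with intensities $\lambda_j+D_j\ge0$. The total mean for type $j$ is at most $T(\hat\lambda_j+\mu_j)/2$. By Chebyshev's inequality, its number of arrivals reaches $n_j$ with probability $O(1/T)$.

We stop releasing stresses as soon as a type in $J_0$ is used up, and at $s=1$ at the latest. Types in $J_-$ are never used. This defines the scenario. Note that $D(s)$ is defined for all $s$, whether or not we have stopped.

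(iv) *The expected loss.* Before stopping, the expected loss rate is at least $H(\lambda+D)$, by the compensation formula for point processes. After stopping it is nonnegative. Since $H\le g(0)$ and early stopping has probability $O(1/T)$,
$$\mathbb E\,L(\pi,\xi)\ge\int_1^T\mathbb E\,H\big(\lambda(s)+D(s)\big)\,ds-C.\tag{20}$$

On $\mathcal G_s$ we have $w(D)=MM^\dagger v$, and so $w(D)^\top M^{-1}w(D)=v^\top M^\dagger v$. By independence, (18) and (19),
$$\mathbb E\,v^\top M^\dagger v\le\sum_{j\in J_+}\lambda_jh_j\,w_j^\top M^\dagger w_j+\frac C{T^2}\le\frac{2\kappa^*+C\omega(s)}s.$$
Off $\mathcal G_s$, the quadratic term is at most $C|D_+|^2$. As $\chi(s)\ge s^{-1/4}$ for $s\ge1$,
$$\mathbb E\big[|D_+|^2;\,\mathcal G_s^c\big]\le\frac{\mathbb E|D_+|^4}{\epsilon_1^2\chi(s)^2}\le Cs^{-3/2}.$$
Also $\mathbb E|D|^3\le Cs^{-3/2}$, and $\mathbb E\,D^\top\hat\ell=O(1/T)$ because $\hat\ell$ vanishes on $J_0$. Lemma 5 now gives
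$$\mathbb E\,H\big(\lambda(s)+D(s)\big)\ge g(\hat\pi)+\lambda(s)^\top\hat\ell-\frac{\kappa^*}s-\frac{C\omega(s)}s.$$
Insert this into (20). Since $\Lambda(T)=T\hat\lambda$ and $\int_1^T\omega(s)\,ds/s\le5$, the claim follows. □

**Solution of the long-horizon problem.** Call a family of random scenarios, one for each large $T$, *nearly least favourable* if there is a constant $C$ such that $\mathbb E\,L(\pi,\xi)\ge c(T)-C$ for all deterministic portfolio processes.

**Theorem 3** (Value, strategy and worst order) *Let the list contain $\lfloor\mu_jT\rfloor$ copies of each of $m$ fixed stress types, and let the data be regular. Then the following holds as $T\to\infty$.*

1. *We have*
$$c(T)=\rho T-\kappa^*\log T+O(1).$$
*Up to factors bounded away from $0$ and $\infty$, the optimal certainty equivalent is $xT^{\kappa^*}e^{(\phi^*-\rho)T}$, and that of the best constant portfolio is $xe^{(\phi^*-\rho)T}$.*
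2. *The anchored strategy attains the optimal certainty equivalent up to a bounded factor.*
3. *Nearly least favourable families exist. For each of them and each $\eta>0$, the expectation $\mathbb E\,I_\eta(\xi)$ stays bounded.*

*Proof* By Proposition 2 and (2), the certainty equivalent of $\pi^\circ$ is at least
$$x\exp\big((\phi^*-\rho)T+\kappa^*\log T-C\big).$$
Proposition 1 then gives $c(T)\le\rho T-\kappa^*\log T+C$.

Conversely, (4) holds for every realization of the scenario of Proposition 3. Applying that proposition to $\bar\pi$ gives $c(T)\ge\rho T-\kappa^*\log T-C$. Together with $\hat c=\rho T+O(1)$, this proves parts 1 and 2. It also shows that the scenarios of Proposition 3 are nearly least favourable.

For any nearly least favourable family, take expectations in Proposition 2. By part 1, $\delta_\eta\mathbb E\,I_\eta(\xi)$ is bounded. □

## 7 Characterization of the worst order and examples

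**The stresses kept for the end.** We can write
$$\kappa(\lambda)=\tfrac12\dim V-\tfrac12\operatorname{tr}\big[(G+\Sigma(\lambda))^\dagger G\big].$$
Matrix inversion is convex, so $\kappa$ is concave. Its minimum is therefore attained at a vertex of $\mathcal P$, and a vertex has at most $d$ positive coordinates.

Thus, for regular data, the market can get within $O(1)$ of the value by using most types early and keeping essentially at most $d$ types for the end. Suppose that the minimizer $\lambda^*$ is unique. Then part 3 of Theorem 3 shows that the market has no alternative: the remaining mix $k(s)/s$ must be close to $\lambda_+^*$ except during a bounded expected amount of logarithmic time.

We always have $0\le\kappa^*<d/2$. Moreover, $\kappa^*>0$ exactly when $J_+$ is not empty. Indeed, in that case $\hat\pi\in V$ and $\hat\pi^\top w(\lambda)=\hat\pi^\top w(\hat\lambda)>0$ for all $\lambda\in\mathcal P$, so $\Sigma(\lambda)$ does not vanish on $V$.

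**One stock.** If $d=1$ and $\hat\pi>0$, the data are regular and each vertex uses a single type. With $w_{\min}=\min_jw_j$ we obtain
$$\kappa^*=\frac12\,\frac{y\,w_{\min}}{\gamma\sigma^2+y\,w_{\min}}.$$
The smallest stress is kept for the end, in agreement with Theorem 1.

**Individual and market-wide stresses.** Take $d=2$, $r=0$, $\gamma=1$, $\sigma=0.2\,I$ and $b=(0.06,0.06)^\top$. For $0<\zeta<1$ let
$$z_1=(0.4,0)^\top,\quad z_2=(0,0.4)^\top,\quad z_3=(\zeta,\zeta)^\top,\qquad\mu=\big(0.04,\ 0.04,\ 0.02(1-\zeta)/\zeta\big).$$
Then $\hat\pi=(0.5,0.5)^\top$, $y=(0.04,0.04)^\top$, and $J_0$ is empty. The polytope $\mathcal P$ is the segment between $(0.08,0.08,0)$ and $(0,0,2\mu_3)$. Evaluating $\kappa$ at these two points gives
$$\kappa^*=\min\Big\{\frac13,\ \frac\zeta{1+\zeta}\Big\}.$$
The market keeps the market-wide stress for the end if $\zeta<1/2$, and the two individual stresses if $\zeta>1/2$. For $\zeta=0.45$, it keeps the stress that is largest in every component. So the rule of Theorem 1 does not extend from proportional stresses to componentwise ordered ones.

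**Remark 3** (*The price of an unknown order*) For one stock, Theorem 1 shows that the market loses nothing by announcing its order in advance. For several stocks it can lose an amount proportional to $T$.

Suppose that $y\ne0$ and that no $z_j$ is parallel to $y$. For each $j$ there is then a portfolio $\pi^{(j)}$, arbitrarily close to $\hat\pi$, with $\ell_j(\pi^{(j)})\le\ell_j(\hat\pi)$ and $g(\pi^{(j)})<g(\hat\pi)$. An investor who knows that type $j$ comes next can hold $\pi^{(j)}$, and can hold $\pi^*$ after the last stress. The loss is then at most $\rho'T$ for some $\rho'<\rho$. Without this knowledge, the optimal loss is $\rho T-O(\log T)$ by Theorem 2.

**Many stocks.** For fixed $d$, the exponent can be found by listing the vertices of $\mathcal P$. In general this is a hard problem.

**Proposition 4** (Hardness) *Given rational regular data, with $d$ part of the input, it is NP-hard to decide whether $\kappa^*\le d/12$.*

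*Proof* Let $B_1,\dots,B_m$ be three-element subsets of $\{1,\dots,d\}$ such that each element lies in exactly three of them. Deciding whether some of these sets partition $\{1,\dots,d\}$ is NP-complete [10]. Let $\mathbf 1_{B_j}$ be the indicator vector of $B_j$, and take
$$r=0,\quad\gamma=1,\quad\sigma=I,\quad b=\tfrac23\mathbf 1,\quad z_j=\tfrac12\mathbf 1_{B_j},\quad\mu_j=\tfrac19.$$
The first-order condition holds with $\hat\pi=y=\frac13\mathbf 1$ and $w_j=\mathbf 1_{B_j}$. Since $J_0$ is empty, the data are regular.

For $\lambda\in\mathcal P$, the matrix $\Sigma=\Sigma(\lambda)$ is positive semidefinite. Its entries lie in $[0,\frac13]$, its diagonal entries equal $\frac13$, and its rows sum to $1$. Its eigenvalues $\beta_i$ therefore lie in $[0,1]$ and sum to $d/3$. Hence
$$\kappa(\lambda)=\frac12\sum_i\frac{\beta_i}{1+\beta_i}\ge\frac14\sum_i\beta_i=\frac d{12},$$
with equality if and only if $\Sigma^2=\Sigma$.

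A partition gives equality if we put $\lambda_j=\frac13$ on its sets. Conversely, suppose that $\Sigma^2=\Sigma$. Then $\sum_l\Sigma_{il}^2=\frac13=\frac13\sum_l\Sigma_{il}$, so all entries are $0$ or $\frac13$, and each row has exactly three nonzero entries. Thus all sets $B_j$ with $\lambda_j>0$ that contain a given element coincide. These sets form a partition. □

## 8 Conclusion

With constant coefficients and constant relative risk aversion, the worst-case problem with many stresses separates into two parts. Its leading term is a static convex program, and the error of this approximation is at most $d\log(1+T)+O(1)$ for every list. For finitely many recurring types and regular data, the error is exactly $\kappa^*\log T+O(1)$. This second term measures the gain from dynamic trading and identifies the stresses that the market keeps for the end. The investor can collect the gain, up to a bounded factor, by re-solving an anchored convex program in $d$ variables.

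The expansion is asymptotic, and we have not made its bounded remainder explicit. We have also not determined the logarithmic term for the null set of irregular drifts, or for lists whose number of types grows with the horizon. Theorem 2 still applies in these cases.

## References

1. Belak, C., Christensen, S., Menkens, O.: Worst-case optimal investment with a random number of crashes. Stat. Probab. Lett. **90**, 140–148 (2014)
2. Bobkov, S., Madiman, M.: The entropy per coordinate of a random vector is highly constrained under convexity conditions. IEEE Trans. Inf. Theory **57**(8), 4940–4954 (2011)
3. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**(4), 366–389 (1976)
4. Cover, T.M.: Universal portfolios. Math. Finance **1**(1), 1–29 (1991)
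5. Cumani, A.: On the canonical representation of homogeneous Markov processes modelling failure-time distributions. Microelectron. Reliab. **22**(3), 583–602 (1982)
6. Dahmen, W.: On multivariate B-splines. SIAM J. Numer. Anal. **17**(2), 179–191 (1980)
7. Desmettre, S., Korn, R., Ruckdeschel, P., Seifried, F.T.: Robust worst-case optimal investment. OR Spectrum **37**, 677–701 (2015)
8. Desmettre, S., Merkel, S., Mickel, A., Steinicke, A.: Worst-case optimal investment in incomplete markets. arXiv:2311.10021 (2023)
9. Gallego, G., van Ryzin, G.: A multiproduct dynamic pricing problem and its applications to network yield management. Oper. Res. **45**(1), 24–41 (1997)
10. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. **38**, 293–306 (1985)
11. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. **69**, 169–192 (2007)
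12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**(4), 263–265 (1952)
13. Jasin, S.: Reoptimization and self-adjusting price control for network revenue management. Oper. Res. **62**(5), 1168–1178 (2014)
14. Jézéquel, R., Ostrovskii, D.M., Gaillard, P.: Efficient and near-optimal online portfolio selection. arXiv:2209.13932 (2022)
15. Korn, R., Leoff, E.: Multi-asset worst-case optimal portfolios. Int. J. Theor. Appl. Finance **22**(4) (2019)
16. Korn, R., Menkens, O.: Worst-case scenario portfolio optimization: a new stochastic control approach. Math. Methods Oper. Res. **62**(1), 123–140 (2005)
17. Korn, R., Müller, L.: Optimal portfolios in the presence of stress scenarios. A worst-case approach. Math. Financ. Econ. **16**, 153–185 (2022)
18. Korn, R., Steffensen, M.: On worst-case portfolio optimization. SIAM J. Control Optim. **46**(6), 2013–2030 (2007)
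19. Korn, R., Wilmott, P.: Optimal portfolios under the threat of a crash. Int. J. Theor. Appl. Finance **5**(2), 171–187 (2002)
20. Merton, R.C.: Optimum consumption and portfolio rules in a continuous-time model. J. Econ. Theory **3**(4), 373–413 (1971)
21. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
22. Seifried, F.T.: Optimal investment for worst-case crash scenarios: a martingale approach. Math. Oper. Res. **35**(3), 559–579 (2010)
23. Wang, Y., Wang, H.: Constant regret re-solving heuristics for price-based revenue management. arXiv:2009.02861 (2020)
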